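\documentclass[reqno,a4paper,10pt]{amsart}
\usepackage[a4paper,centering]{geometry}
\usepackage{amssymb,amsmath,amsthm,mathrsfs,mathtools}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem*{thm*}{Theorem}
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{ass}{A}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\def\R{{\mathbb R}}
\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\Y{{\mathscr Y}}
\def\F{{\mathscr F}}
\def\cP{{\mathscr P}}
\def\cS{{\mathfrak S}}
\def\W{{\mathcal W}}
\def\de{{\rm d}}
\def\BL{{\rm BL}}
\def\Tch{T_{\rm ch}}
\def\norma#1{\lVert #1\rVert}
\def\nm#1{\langle #1\rangle}
\newcommand{\step}[1]{\par\smallskip\noindent\textit{#1}}

\title[Sharp logarithmic rates for backward--forward systems]{Sharp logarithmic rates for backward--forward systems with probability-valued strategies and common noise}
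\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Backward stochastic differential equations, propagation of chaos, common noise, metric entropy, lower bounds.}
\subjclass[2020]{60H10, 60K35, 60B10, 41A46}

\begin{document}

\begin{abstract}
We determine the worst-case rate of conditional propagation of chaos for the backward--forward agent system of Melchor Hernandez, for which a rate was known only for finitely many agent types. We keep the Lipschitz, mass-conservation, positivity and short-horizon hypotheses of that model, with square-integrable terminal values in $\R^d$. If the initial strategies take finitely many values, the squared errors are $O((\log N)^{-2/(d^2+2)})$ for every law of the agent marks and every compact strategy space. This order cannot be improved on cubes of dimension at least $d^2+3$, even for the law of a single agent, with zero backward driver, bounded terminal values and one initial strategy. When the strategy field does not depend on the stochastic integrand, the order is $1/\log N$, and it is optimal on cubes of dimension at least four. In both cases, for $M$ types with $(\log N)^2\leq M\leq N$, the known bound $M/N$ improves by exactly the corresponding power of $\log M$.
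\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}
In spatially inhomogeneous evolutionary games, an agent is described by a position and a mixed strategy, that is, a probability measure on a compact metric space $U$ \cite{AFMS}. Qualitative propagation of chaos for such agents with diffusing positions was proved in \cite{BM}. In \cite{MH}, Melchor Hernandez replaced the position by the solution of a backward equation and considered
\begin{align}\label{system}
\begin{cases}
\displaystyle Y_t^i=\xi^i+\int_t^TH(Z_s^i,X_s^i,\nu_s^N)\,\de s-\int_t^TZ_s^i\,\de B_s,\\[0.7em]
\displaystyle \mu_t^i=\overline\mu_0^i+\int_0^tF(Z_s^i,X_s^i,\nu_s^N)\,\de s,\qquad i=1,\ldots,N.
\end{cases}
\end{align}
Here $X^i=(Y^i,\mu^i)\in\R^d\times\cP(U)$, and $\nu_t^N$ is the empirical law of $X_t^1,\ldots,X_t^N$. One Brownian motion $B$ drives the whole population. Agents differ only through i.i.d.\ marks $\Theta^i$, which determine $\overline\mu_0^i$ and, together with $B$, the terminal value $\xi^i$.

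On a short time interval, it is shown in \cite{MH} that \eqref{system} converges to a conditional mean-field limit, and that the squared errors are $O(M/N)$ when the marks take $M$ values. The rate for general marks is left open there. The purpose of this paper is to find it, and to decide how much of the factor $M$ is necessary.

One obstruction is already present at time zero. If $U$ has positive dimension, an empirical law on $\cP(U)$ can converge more slowly than any power of $N$ \cite{CL}, and the initial strategies may be sampled from such a law. This says nothing about the dynamics. We therefore ask what happens when the initial strategies are simple, for instance all equal. Our first result shows that there is then a rate which does not depend on $U$ at all. To state it, let $r\in\{0,\ldots,d^2\}$ be the number of linear coordinates of the matrix $z$ on which $F$ depends. The choice $r=d^2$ imposes no restriction.

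\begin{thm*}[Informal statement of Theorem \ref{thm:upper}]
Under the hypotheses of \cite{MH}, including its short horizon, suppose that the initial strategies take finitely many values. For every compact $U$ and every law of the marks, the squared particle--copy error and the squared error of the empirical law are at most
\begin{align*}
C(\log N)^{-2/(r+2)}.
\end{align*}
For $M$ types with $(\log N)^2\leq M\leq N$, they are at most $C\frac MN(\log M)^{-2/(r+2)}$.
\end{thm*}

Our main result is that both bounds are optimal. The lower bound concerns the law of one agent at the final time, so a better coupling cannot remove it.

\begin{thm*}[Informal statement of Theorems \ref{thm:lower} and \ref{thm:single}]
Let $U$ be a cube of dimension at least $\max\{r+3,4\}$, and fix a short horizon. For large $M$ and $N$, both bounds above are attained, up to constants, by systems with $H=0$, uniformly Lipschitz $F$, uniformly bounded terminal values, and the same pure initial strategy for all agents. Moreover, there is one such system, independent of $N$, whose squared errors are $(\log N)^{-2/(r+2)+o(1)}$.
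\end{thm*}

For $r\geq1$ we also treat smaller cubes. With finitely many initial strategies and $U=[-1,1]^k$, the optimal order is $(\log N)^{-2/\min\{k,r+2\}}$, except that for $k=r+2$ our bounds differ by a power of $\log\log N$. Thus the rate deteriorates with the dimension of $U$ up to $r+2$, and then stops deteriorating.

The exponent has a simple explanation. At resolution $1/b$, the state and the population law take about $b^2$ time steps, because they move like Brownian motion. During one step, the strategy can only record the occupation measure of the integrand $Z$, which carries about $b^r$ bits. Hence the dynamics can create at most $\exp(Cb^{r+2})$ distinguishable strategies. To reach this number, different time steps must be recorded at different places of $U$. We arrange this with three types of agents who turn the common noise into a transient random walk. The others read this walk from the population law and use it as an address.

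Polynomial rates for backward particle systems with finite-dimensional states are proved in \cite{LT}, and sharp ones, under smoothness assumptions, in \cite{GHW}. Logarithmic rates are familiar on path space. Quantization rates for processes with given mean regularity were obtained in \cite{LP}. The recent paper \cite{HY} gives sharp quantization and empirical Wasserstein rates for It\^o processes, with an application to path-dependent McKean--Vlasov equations with common noise. Our upper bound for $r=0$ is close in spirit to these works. They do not give the bound for $r\geq1$, since $Z$ is merely square-integrable and has no time regularity. Nor do they give our lower bound, in which the agents have no individual noise and the coefficients depend only on the present state.

Several of our tools are standard. Bounding empirical errors by partitions goes back to \cite{Dudley}; see also \cite{BLG}. The entropy of Wasserstein spaces is studied in \cite{BGV,Kloeckner}. Nonsmooth Lipschitz functionals were used to transfer slow empirical rates to mean-field control problems in \cite{DDJ}. From \cite{MH} we take well-posedness, stability, and a weighted Cauchy--Schwarz estimate for type frequencies.

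Section \ref{sec:prelim} fixes the setting and collects four lemmas. The results are stated in Section \ref{sec:results} and proved in Section \ref{sec:proofs}. Section \ref{sec:application} specializes them to scalar agents and identifies the source of the slow convergence.

\section{Preliminaries}\label{sec:prelim}
\subsection{Probability measures}
We write $\W_1$ for the Wasserstein distance of order one, $f_\#\pi$ for an image measure, and $\pi(f)=\int f\,\de\pi$. Let $U$ be a compact metric space. The norm $\norma{\cdot}_\BL$ is dual to $\norma{\phi}_{\rm Lip}=\norma{\phi}_\infty+{\rm Lip}(\phi)$, and $\F(U)$ is the closed span of $\cP(U)$ for this norm. For $\lambda,\lambda'\in\cP(U)$ one has $\norma{\lambda}_\BL\leq1$ and $\norma{\lambda-\lambda'}_\BL\leq\W_1(\lambda,\lambda')$. We set
\begin{align*}
\Y\coloneqq\R^d\times\cP(U)\subset\cS\coloneqq\R^d\times\F(U),\qquad \norma{(x,\lambda)}\coloneqq|x|+\norma{\lambda}_\BL,
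\end{align*}
and fix a point $y_0=(0,\lambda_0)\in\Y$. Matrices carry the Frobenius norm and cubes the Euclidean metric. The $3$-variation of a path $x$ on $[0,T]$ is $V_3(x)\coloneqq\sup(\sum_j\norma{x_{t_{j+1}}-x_{t_j}}^3)^{1/3}$, the supremum being over all partitions.

\subsection{Our setting}
Let $B$ be a $d$-dimensional Brownian motion. Let $(\Theta^i)_{i\geq1}$ be i.i.d.\ marks, independent of $B$, with law $\pi$ on a Polish space. The filtration is generated by $B$ and by the marks, which are known at time zero. For measurable maps $G$ and $J$, the data are
\begin{align*}
\xi^i=G(\Theta^i,B),\qquad \overline\mu_0^i=J(\Theta^i),\qquad \E|\xi^1|^2<+\infty.
\end{align*}
The solution of \eqref{system} is denoted by $(X^{i,N},Z^{i,N})$, with $X^{i,N}=(Y^{i,N},\mu^{i,N})$. The limit copy $(\overline X^i,\overline Z^i)$, with $\overline X^i=(\overline Y^i,\overline\mu^i)$, solves the same equations with $\nu_s^N$ replaced by $m_s\coloneqq\mathcal L(\overline X_s^i\mid\F_s^B)$, where $(\F^B_s)$ is the Brownian filtration. Let $\overline\nu_t^N$ and $\pi_N$ be the empirical laws of the first $N$ copies and of the first $N$ marks. We consider the errors
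\begin{align*}
\mathcal E_N^2&\coloneqq\frac1N\sum_{i=1}^N\E\Bigl[\sup_t|Y_t^{i,N}-\overline Y_t^i|^2+\int_0^T|Z_t^{i,N}-\overline Z_t^i|^2\de t+\sup_t\norma{\mu_t^{i,N}-\overline\mu_t^i}_\BL^2\Bigr],\\
\mathcal A_N^2&\coloneqq\E\sup_t\W_1(\nu_t^N,m_t)^2,\qquad
\mathcal B_N\coloneqq\W_1\bigl(\mathcal L(X_T^{1,N}),\mathcal L(\overline X_T^1)\bigr).
\end{align*}
The first two are those of \cite{MH}. The third is weaker. Indeed, exchangeability, the identity $Y_T^{1,N}=\overline Y_T^1$ and the convexity of $\W_1$ give
\begin{align}\label{weakest}
\mathcal B_N\leq\min\{\mathcal E_N,\mathcal A_N\}.
\end{align}

\subsection{Assumptions}
The maps $H$ and $F$ are defined on $\R^{d\times d}\times\Y\times\cP_1(\Y)$, with values in $\R^d$ and $\F(U)$. We equip their domain with the distance $|z-z'|+\norma{y-y'}+\W_1(\Psi,\Psi')$.
\begin{ass}\label{A1} $H$ is $L_H$-Lipschitz. \end{ass}
\begin{ass}\label{A2} $F$ is $L_F$-Lipschitz for the norm $\norma{\cdot}_\BL$. \end{ass}
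\begin{ass}\label{A3} $\nm{F(z,y,\Psi),1}=0$ for all $z,y,\Psi$. \end{ass}
\begin{ass}\label{A4} For some $\delta\geq0$, $F(z,(x,\lambda),\Psi)+\delta\lambda$ is always a nonnegative measure. \end{ass}
\begin{ass}\label{A5} $F(z,y,\Psi)=F(\Pi z,y,\Psi)$, where $\Pi$ is an orthogonal projection of rank $r$ on $\R^{d\times d}$. \end{ass}
Assumptions A\ref{A1}--A\ref{A4} are those of \cite{MH}, and A\ref{A5} always holds with $r=d^2$. We identify the range of $\Pi$ with $\R^r$. Throughout the paper,
\begin{align*}
0<T\leq\Tch(L_H,L_F)\coloneqq\min\bigl\{1,(240L_H^2+36L_F^2e^{2L_F})^{-1}\bigr\}.
\end{align*}
We use the following facts from \cite[Corollary 4.1, Theorem 3.2, and Steps 1, 3 and 4 of the proof of Theorem 3.2]{MH}. Under A\ref{A1}--A\ref{A4}, the particle system and the limit system have unique square-integrable solutions. The copies are values of one measurable map, $\overline X^i=X(\Theta^i,B)$, and $m_t=X_t(\cdot,B)_\#\pi$. Finally, with $C$ depending only on $L_H$ and $L_F$,
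\begin{align}\label{stability}
\mathcal E_N^2+\mathcal A_N^2\leq C\varepsilon_N,\qquad \varepsilon_N\coloneqq\E\sup_t\W_1(\overline\nu_t^N,m_t)^2.
\end{align}
By the Doob--Dynkin lemma, we may also write $\overline Z^1=Z(\Theta^1,B)$ as an element of $L^2([0,T];\R^{d\times d})$.

\subsection{Auxiliary lemmas}
We call a constant \emph{structural} if it depends only on $d$, $T$, $L_H$, $L_F$, $\delta$, and upper bounds for $|H(0,y_0,\delta_{y_0})|$ and $\E|\xi^1|^2$.

\begin{lem}\label{lem:apriori}
Under A\ref{A1}--A\ref{A4}, $\norma{F}_\BL\leq2\delta$. Moreover, there is a structural constant $C$ such that, for every deterministic partition $(\tau_j)$ of $[0,T]$,
\begin{align*}
\E\Bigl[\sup_t\norma{\overline X_t^1-y_0}^2+V_3(\overline X^1)^2+\int_0^T|\overline Z_t^1|^2\de t+\sum_j\sup_{\tau_j\leq t\leq\tau_{j+1}}\norma{\overline X_t^1-\overline X_{\tau_j}^1}^2\Bigr]\leq C.
\end{align*}
\end{lem}
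\begin{proof}
The measure $F+\delta\lambda$ is nonnegative and has mass $\delta$. This gives the first claim, and shows that $\overline\mu^1$ is $2\delta$-Lipschitz in time. By A\ref{A1} and conditional Jensen, the driver $h_t=H(\overline Z_t^1,\overline X_t^1,m_t)$ satisfies $\E|h_t|^2\leq C(1+\E|\overline Y_t^1|^2+\E|\overline Z_t^1|^2)$. It\^o's formula and Young's inequality then give
\begin{align*}
\E|\overline Y_t^1|^2+\frac12\E\int_t^T|\overline Z_s^1|^2\de s\leq\E|\xi^1|^2+C\int_t^T(1+\E|\overline Y_s^1|^2)\,\de s.
\end{align*}
By Gronwall's lemma, $\E|\overline Y_0^1|^2+\E\int_0^T(|\overline Z_t^1|^2+|h_t|^2)\de t\leq C$. The two terms containing suprema are now bounded by Doob's inequality. For $V_3$ we use L\'epingle's inequality \cite{Lepingle}: every continuous real martingale $L$ satisfies $\E V_3(L)^2\leq C\,\E\sup_t|L_t|^2$.
\end{proof}

The next lemma is an entropy bound for tuples of measures under an averaged moment constraint. It matters that no logarithmic factor appears.

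\begin{lem}\label{lem:entropy}
Let $r,n,b\geq1$ be integers. The set of tuples $(\rho_1,\ldots,\rho_n)\in\cP(\R^r)^n$ with $\frac1n\sum_j\int|z|^2\de\rho_j\leq1$ has a Borel partition into at most $\exp(C_rnb^r)$ sets, each of diameter at most $C_r/b$ for the distance $\frac1n\sum_j\W_1(\rho_j,\rho_j')$.
\end{lem}
\begin{proof}
Put $Q_l=[-2^l,2^l)^r$, $A_0=Q_0$ and $A_l=Q_l\setminus Q_{l-1}$, so that $\frac1n\sum_j\rho_j(A_l)\leq4^{1-l}$. For $0\leq l\leq L\coloneqq\lfloor2\log_2b\rfloor$, let
\begin{align*}
b_l=\lceil b2^{-l/2}\rceil\leq2b2^{-l/2},\qquad a_l=2^{l+1}/b_l,\qquad w_l=4^{-l}b_l^{-r}.
\end{align*}
Cut $Q_l$ into $b_l^r$ half-open cubes $Q_{l,i}$ of side $a_l$, numbered so that consecutive cubes share a face. We classify tuples according to the integers
\begin{align*}
\bigl\lfloor w_l^{-1}\rho_j\bigl(A_l\cap(Q_{l,1}\cup\cdots\cup Q_{l,i})\bigr)\bigr\rfloor,\qquad l\leq L,\quad j\leq n,\quad i\leq b_l^r.
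\end{align*}
For fixed $l$, their increments in $i$ are $nb_l^r$ nonnegative integers with sum at most $4nb_l^r$. They take at most $2^{5nb_l^r}$ values. Since $\sum_lb_l^r\leq C_rb^r$, the number of classes is as claimed.

Let $\rho,\rho'$ belong to one class, and let $f$ be $1$-Lipschitz with $f(0)=0$. On each $Q_{l,i}$, replace $f$ by its value at the centre and sum by parts in $i$. The partial sums of the masses of $\rho_j-\rho_j'$ are at most $w_l$ in absolute value, and consecutive centres are at distance $a_l$. Also $|f|\leq\sqrt r\,b_l^ra_l$ on $Q_l$. Therefore
\begin{align*}
\Bigl|\int_{A_l}f\,\de(\rho_j-\rho_j')\Bigr|\leq\sqrt r\,a_l(\rho_j+\rho_j')(A_l)+(1+\sqrt r)\,w_lb_l^ra_l.
\end{align*}
The right-hand side does not depend on $f$. Its average over $j$ is at most $C_r4^{-l}a_l\leq2C_r2^{-l/2}/b$, which we sum over $l$. Outside $Q_L$ we have $|f(z)|\leq|z|\leq2b^{-2}|z|^2$, so this region contributes at most $4b^{-2}$. Kantorovich--Rubinstein duality concludes the proof.
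\end{proof}

We now convert partitions into sampling bounds that are uniform in time. Here and below, $M=+\infty$ means that $\pi$ is arbitrary, and
\begin{align*}
M_*\coloneqq\min\{M,N\}.
\end{align*}

\begin{lem}\label{lem:sampling}
Let $\pi$ be supported on at most $M$ points, and let $\theta\mapsto x(\theta)\in C([0,T],\Y)$ be measurable. Let $S,D\in L^2(\pi)$ satisfy $D\geq0$ and $S\geq1+\sup_t\norma{x_t-y_0}+V_3(x)$. Let $\epsilon>0$ and $K\geq1$. Suppose that, for each $t\in[0,T]$ and $a\geq1$, the set $\{S\leq a\}$ has a measurable partition into at most $K$ classes, on each of which
\begin{align}\label{class}
\norma{x_t(\theta)-x_t(\theta')}\leq\epsilon a+D(\theta)+D(\theta').
\end{align}
Then, with a universal constant $C$,
\begin{align*}
\E\sup_t\W_1\bigl((x_t)_\#\pi_N,(x_t)_\#\pi\bigr)^2\leq C\frac{M_*}N\pi(\epsilon^2S^2+D^2)+C\frac{K(1+\epsilon^{-3})\log(2N)}N\pi(S^2).
\end{align*}
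\end{lem}
\begin{proof}
Put $R^2=\pi(S^2)$. The left-hand side is at most $4R^2$, so we may assume $1+\epsilon^{-3}\leq N$. Set $t_0=0$. Let $t_{j+1}$ be the first $t\geq t_j$ at which the continuous function $\pi(\sup_{t_j\leq s\leq t}\norma{x_s-x_{t_j}}^2)$ reaches $\epsilon^2R^2$, and $t_{j+1}=T$ if there is none. Write $\omega_j=\sup_{t_j\leq s\leq t_{j+1}}\norma{x_s-x_{t_j}}$. Since $\sum_j\omega_j^3\leq S^3$, Minkowski's inequality in $\ell^{3/2}$ gives $\sum_j\pi(\omega_j^2)^{3/2}\leq R^3$. Hence $T$ is reached after at most $1+\epsilon^{-3}$ intervals.

Let $L=\lceil\log_2N\rceil$ and $E_\infty=\{S>2^LR\}$. Divide the complement of $E_\infty$ into the shells $\{S\leq R\}$ and $\{2^{l-1}R<S\leq2^lR\}$, $1\leq l\leq L$. Partition the shell of index $l\geq0$ by the hypothesis, with $t=t_j$ and $a=2^lR$; on this shell $a\leq R+2S$. After discarding null sets, we obtain a family $\mathscr A_j$ of at most $K(L+1)$ classes. For $A\in\mathscr A_j$, denote by $g_A$ the $\pi$-average of a function $g$ over $A$. Set
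\begin{align*}
G_j\coloneqq\omega_j+\epsilon(R+2S)+D+\sum_{A\in\mathscr A_j}D_A\mathbf 1_A.
\end{align*}
Then $\pi(G_j^2)^{1/2}\leq\gamma\coloneqq4\epsilon R+2\pi(D^2)^{1/2}$.

Let $f$ be $1$-Lipschitz with $f(y_0)=0$, and let $t\in[t_j,t_{j+1}]$. On $A\in\mathscr A_j$, the function $f(x_t)$ differs by at most $G_j$ from the constant $(f(x_{t_j}))_A$, whose modulus is at most $S_A$. On $E_\infty$ we use $|f(x_t)|\leq S$. By duality, the supremum over $t$ of the Wasserstein distance is at most
\begin{align}\label{three}
\max_j|\pi_N-\pi|(G_j)+(\pi_N+\pi)(S\mathbf 1_{E_\infty})+\max_j\sum_{A\in\mathscr A_j}S_A|\pi_N(A)-\pi(A)|.
\end{align}
By Cauchy--Schwarz, the square of the last sum is at most $R^2\sum_A(\pi_N(A)-\pi(A))^2/\pi(A)$, whose mean is at most $R^2K(L+1)/N$. We bound the maximum of these squares by their sum over $j$. The middle term of \eqref{three} has mean at most $2R/N$ and variance at most $R^2/N$.

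The first term of \eqref{three} is at most $2\gamma+\max_j|(\pi_N-\pi)(G_j)|$. As there are at most $N$ indices $j$, its second moment is at most $10\gamma^2$. If $M<+\infty$, the square of this term is also at most $\gamma^2\sum_\theta(\pi_N\{\theta\}-\pi\{\theta\})^2/\pi\{\theta\}$, whose mean is at most $\gamma^2M/N$. Adding these estimates proves the lemma.
\end{proof}

For the lower bound we need a Lipschitz functional that distinguishes a law from its samples. We use a facility-location cost. For $0<\varrho\leq1$, $0<w\leq1/2$ and $\Psi\in\cP_1(\cS)$, let
\begin{align*}
\Phi_{\varrho,w}(\Psi)\coloneqq\inf_{A\subset\cS\text{ finite}}\Bigl\{\varrho w|A|+\int\min\{\varrho,{\rm dist}(y,A)\}\,\Psi(\de y)\Bigr\}.
\end{align*}
The empty set is allowed, so $0\leq\Phi_{\varrho,w}\leq\varrho$. The functional is $1$-Lipschitz for $\W_1$ and invariant under translations of $\cS$.

\begin{lem}\label{lem:gap}
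Let $\Psi$ be finitely supported, and let $\Psi^N$ be the empirical law of $N$ independent samples from $\Psi$. Let $I$ be a possibly empty set of atoms of $\Psi$, each of mass $w$ and at distance at least $2\varrho$ from all other atoms. Then
\begin{align*}
\Phi_{\varrho,w}(\Psi)-\E\Phi_{\varrho,w}(\Psi^N)\geq\frac{\varrho w|I|}8\min\{1,(Nw)^{-1/2}\}.
\end{align*}
\end{lem}
\begin{proof}
Given a finite set $A$, remove its points at distance less than $\varrho$ from $I$, and call the remainder $A_0$. Put
\begin{align*}
c(\Psi)=\varrho w|A_0|+\int_{\cS\setminus I}\min\{\varrho,{\rm dist}(y,A_0)\}\,\Psi(\de y).
\end{align*}
The removed points are farther than $\varrho$ from every atom outside $I$. Each atom in $I$ either has a removed point of its own, or lies at distance at least $\varrho$ from $A$. In both cases it accounts for a cost $\varrho w$. Thus the cost of $A$ for $\Psi$ is at least $c(\Psi)+\varrho w|I|$. On the other hand, the choice $A_0\cup\{y\in I:\Psi^N\{y\}>w\}$ shows that
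\begin{align*}
\Phi_{\varrho,w}(\Psi^N)\leq c(\Psi^N)+\varrho\sum_{y\in I}\min\{w,\Psi^N\{y\}\}.
\end{align*}
We have $\E c(\Psi^N)=c(\Psi)$. Taking the infimum over $A$, the difference in the statement is at least $\varrho|I|\,\E(w-\mathsf b/N)_+=\varrho|I|\,\E|\mathsf b-Nw|/(2N)$, where $\mathsf b$ is binomial with parameters $N,w$. Its variance $V$ is at least $Nw/2$, and its fourth central moment is at most $3V^2+V$. H\"older's inequality gives
\begin{align}\label{binomial}
\E|\mathsf b-Nw|\geq\frac V{\sqrt{3V+1}}\geq\frac14\min\{Nw,\sqrt{Nw}\},
\end{align}
and the lemma follows.
\end{proof}

\section{Our results}\label{sec:results}
For $\kappa\geq1$, define the rate
\begin{align*}
\mathsf R_\kappa(M,N)\coloneqq\frac{M_*}N(\log M_*)^{-2/\kappa}.
\end{align*}
In particular, $\mathsf R_\kappa(+\infty,N)=(\log N)^{-2/\kappa}$. We measure the complexity of the initial strategies by the quantization error
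\begin{align*}
\mathsf Q(K)^2\coloneqq\min_{\lambda_1,\ldots,\lambda_K\in\cP(U)}\E\min_{l\leq K}\norma{\overline\mu_0^1-\lambda_l}_\BL^2.
\end{align*}

\begin{thm}[Upper bound]\label{thm:upper}
Assume A\ref{A1}--A\ref{A5} and $T\leq\Tch(L_H,L_F)$. Let $N\geq3$, and let $\pi$ be supported on at most $M$ points, where $(\log N)^2\leq M\leq+\infty$.
\begin{enumerate}
\item[(a)] With a structural constant $C$, independent of $U$,
\begin{align*}
\mathcal E_N^2+\mathcal A_N^2\leq C\,\mathsf R_{r+2}(M,N)+C\frac{M_*}N\mathsf Q\bigl(\lceil M_*^{1/8}\rceil\bigr)^2.
\end{align*}
If $\overline\mu_0^1$ takes finitely many values, the last term can be omitted, with $C$ depending also on their number.
\item[(b)] If $U=[-1,1]^k$, then also $\mathcal E_N^2+\mathcal A_N^2\leq C\,\mathsf R_k(M,N)$, with $C$ depending on $k$ and otherwise structural.
\end{enumerate}
\end{thm}

Our examples belong to a small subclass of the systems above.

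\begin{defn}
A system on $U=[-1,1]^k$ is \emph{elementary of rank $r$} if $H=0$, assumptions A\ref{A2}--A\ref{A5} hold with $L_F=4$ and $\delta=1$, and the data satisfy $|\xi^i|\leq7$ and $\overline\mu_0^i=\delta_0$.
\end{defn}

\begin{thm}[Lower bound]\label{thm:lower}
Let $0\leq r\leq d^2$ and $U=[-1,1]^k$, where $k\geq1$ if $r\geq1$ and $k\geq4$ if $r=0$. Set $\kappa=\min\{k,r+2\}$ and let $0<T\leq\Tch(0,4)$. There exist $c>0$ and $M_0$, depending only on $d$ and $T$, with the following property. Whenever $M_*\geq M_0$, some elementary system of rank $r$ with at most $M$ types satisfies
\begin{align*}
\mathcal B_N^2\geq
\begin{cases}
c\,\mathsf R_\kappa(M,N),&k\neq r+2,\\
c\,\mathsf R_\kappa(M,N)(\log\log M_*)^{-2/\kappa},&k=r+2.
\end{cases}
\end{align*}
\end{thm}

By \eqref{weakest}, the same lower bound holds for $\mathcal E_N^2$ and $\mathcal A_N^2$. The system in Theorem \ref{thm:lower} depends on $M_*$. The next result shows that the rate cannot be improved for a fixed system either.

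\begin{thm}[One system for all population sizes]\label{thm:single}
Let $r,k,\kappa,T$ be as in Theorem \ref{thm:lower}, with $k\neq r+2$, and let $(\eta_N)$ be any positive sequence tending to zero. There are $c>0$ and an elementary system of rank $r$, with marks uniform on $[0,1]$, such that
\begin{align*}
\mathcal B_N^2&\geq c(\log N)^{-2/\kappa}(\log\log N)^{-5}&&\text{for all large }N,\\
\mathcal B_N^2&\geq\eta_N(\log N)^{-2/\kappa}&&\text{for infinitely many }N.
\end{align*}
\end{thm}

\begin{rem}
Some lower restriction on $M$ is needed in Theorem \ref{thm:upper}, because only a second moment is assumed. Take $d=1$, $H=0$, $F=0$ and one initial strategy. Let $\xi^1=2^j$ with probability $4^{-j}/M$ for $1\leq j<M$, and $\xi^1=0$ otherwise, so that $\E|\xi^1|^2\leq1$. Suppose $M\geq2$ and $N\geq M4^M$. Applying \eqref{binomial} to the empirical tail function on each interval $[2^{j-1},2^j)$ gives $\mathcal A_N\geq(M-1)/(8\sqrt{MN})$. In this range the order $M/N$ of \cite{MH} is therefore exact for $\mathcal A_N^2$.
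\end{rem}

\section{Proofs}\label{sec:proofs}
\begin{proof}[Proof of Theorem \ref{thm:upper}]
By \eqref{stability}, it suffices to estimate $\varepsilon_N$. We condition on $B$ and regard $X=(Y,\mu)$ and $Z$ as functions of the mark $\theta$. For almost every Brownian path, the forward equation holds for $\pi$-almost every $\theta$; we discard the exceptional marks. Fix integers $b,K_0\geq1$, and put $n=b^2$ and $\tau_j=jT/n$. The index $j$ ranges from $0$ to $n-1$.

\step{Step 1: Size and discretization error.}
Define the following functions of $\theta$:
\begin{align*}
S&\coloneqq1+\sup_t\norma{X_t-y_0}+V_3(X)+\Bigl(\sum_j|Y_{\tau_{j+1}}-Y_{\tau_j}|^2\Bigr)^{1/2}+\Bigl(\frac1T\int_0^T|Z_t|^2\de t\Bigr)^{1/2},\\
D_0&\coloneqq\min_{l\leq K_0}\norma{\mu_0-\lambda_l}_\BL,\qquad
D_1\coloneqq\sum_j\int_{\tau_j}^{\tau_{j+1}}\bigl(\norma{X_t-X_{\tau_j}}+\W_1(m_t,m_{\tau_j})\bigr)\de t.
\end{align*}
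Here $\lambda_1,\ldots,\lambda_{K_0}$ attain $\mathsf Q(K_0)$. Since $\W_1(m_t,m_{\tau_j})\leq\pi(\norma{X_t-X_{\tau_j}})$, Lemma \ref{lem:apriori} and Cauchy--Schwarz give
\begin{align}\label{sizes}
\E\pi(S^2)\leq C,\qquad \pi(D_0^2)=\mathsf Q(K_0)^2,\qquad \E\pi(D_1^2)\leq Cb^{-2}.
\end{align}

\step{Step 2: The strategy depends on $Z$ through occupation measures.}
Let $\rho_j\in\cP(\R^r)$ be the image of the uniform law on $[\tau_j,\tau_{j+1}]$ under $t\mapsto\Pi Z_t$. If $r=0$, it is the Dirac mass at zero. Freezing the last two arguments of $F$, we obtain
\begin{align*}
\mu_{\tau_{j+1}}=\mu_{\tau_j}+\frac Tn\int F(z,X_{\tau_j},m_{\tau_j})\,\rho_j(\de z)+{\rm err}_j,\qquad\sum_j\norma{{\rm err}_j}_\BL\leq L_FD_1.
\end{align*}
Take a second mark $\theta'$, and denote its quantities by primes. The process $m$ is the same for both marks. Hence A\ref{A2}, applied along an optimal coupling of $\rho_j$ and $\rho_j'$, bounds the difference of the two integrals by $L_F(\W_1(\rho_j,\rho_j')+\norma{X_{\tau_j}-X'_{\tau_j}})$. The discrete Gronwall inequality and the bound $\norma{F}_\BL\leq2\delta$ yield
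\begin{align}\label{memory}
\begin{aligned}
\sup_t\norma{\mu_t-\mu_t'}_\BL\leq{}&\frac{4\delta}n+e^{L_F}\norma{\mu_0-\mu_0'}_\BL\\
&+L_Fe^{L_F}\Bigl(\max_j|Y_{\tau_j}-Y'_{\tau_j}|+\frac1n\sum_j\W_1(\rho_j,\rho_j')+D_1+D_1'\Bigr).
\end{aligned}
\end{align}

\step{Step 3: Counting classes.}
Fix $t\in[0,T]$ and $a\geq1$. We classify the marks in $\{S\leq a\}$ according to four pieces of information. Integer parts are taken coordinatewise.
\begin{enumerate}
\item[(i)] The first index $l$ attaining $D_0$. It has at most $K_0$ values.
\item[(ii)] The vector $\lfloor bY_t/a\rfloor$. It has at most $(2b+1)^d$ values.
\item[(iii)] The vectors $\lfloor bY_{\tau_j}/a\rfloor$, $0\leq j<n$. The first of them and the successive differences consist of $dn$ integers. By Cauchy--Schwarz, the sum of their absolute values is at most $dn+\sqrt d\,b(1+\sqrt n)\leq3dn$. There are at most $2^{dn}\binom{4dn}{dn}\leq2^{5dn}$ possibilities.
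\item[(iv)] If $r\geq1$, the class in Lemma \ref{lem:entropy} of the tuple $(\rho_j)$ dilated by $1/a$. The lemma applies because $\frac1n\sum_j\int|z|^2\de\rho_j\leq a^2$. There are at most $\exp(C_rb^{r+2})$ classes.
\end{enumerate}
In total we obtain $K\leq K_0\exp(Cb^{r+2})$ classes. By \eqref{memory}, they satisfy \eqref{class} with $\epsilon=C/b$, for some $C\geq1$, and $D=e^{L_F}(D_0+L_FD_1)$.

If $U=[-1,1]^k$, we may instead use only (ii) and the class of $\mu_t$, dilated by $k^{-1/2}$, in Lemma \ref{lem:entropy} with $n=1$ and dimension $k$. This gives $K\leq\exp(Cb^k)$, $\epsilon=C/b$ and $D=0$.

\step{Step 4: Choice of the resolution.}
Let $\kappa=r+2$ in case (a) and $\kappa=k$ in case (b). Apply Lemma \ref{lem:sampling} conditionally on $B$, take expectations, and use \eqref{sizes}. After absorbing $1+\epsilon^{-3}$ in the exponential, we get
\begin{align*}
\varepsilon_N\leq C\frac{M_*}N\bigl(b^{-2}+\mathsf Q(K_0)^2\bigr)+C\frac{K_0e^{C_1b^\kappa}\log(2N)}N,
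\end{align*}
where the term $\mathsf Q(K_0)^2$ is absent in case (b). Choose
\begin{align*}
K_0=\lceil M_*^{1/8}\rceil,\qquad b=\max\bigl\{1,\lfloor(\log M_*/(8C_1))^{1/\kappa}\rfloor\bigr\}.
\end{align*}
Then $b^{-2}\leq C(\log M_*)^{-2/\kappa}$ and $e^{C_1b^\kappa}\leq CM_*^{1/8}$. Our assumption on $M$ gives $\log(2N)\leq2M_*^{1/2}$. The last term is therefore at most $CM_*^{3/4}/N\leq C\,\mathsf R_\kappa(M,N)$. Finally, if $\overline\mu_0^1$ takes finitely many values, then $\mathsf Q(K_0)=0$ as soon as $K_0$ reaches their number, while $\mathsf Q\leq2$ always. This proves the remaining assertion of (a).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Set
\begin{align*}
q=\min\{k,r\},\qquad p=\min\{k-q,3\},\qquad v=\frac1{20},\qquad\zeta=\frac v{2000d}.
\end{align*}
The first $p$ coordinates of $U$ will hold an address, and the next $q$ will hold entries of $Z$. Given an integer $b\geq1$, let
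\begin{align*}
n=1,\quad n=b,\quad n=\lfloor b^2/(1+\log b)\rfloor,\quad n=b^2\qquad\text{for }p=0,1,2,3,\text{ respectively}.
\end{align*}
In each case,
\begin{align}\label{green}
n^{p/2}\sum_{l=1}^{n-1}l^{-p/2}\leq3b^p.
\end{align}
Let $\mathcal I=\{1,\ldots,n\}\times\{1,\ldots,b\}^q$. Note that $p=2$ exactly when $k=r+2$, and that $|\mathcal I|=b^\kappa$ in all other cases.

Fix an integer $1\leq K\leq e^{|\mathcal I|/8}$. By the Gilbert--Varshamov bound, there is a set $\mathcal C\subset\{-1,1\}^{\mathcal I}$ of $K$ words, any two of which differ in at least $|\mathcal I|/4$ places. Indeed, by Hoeffding's inequality, each chosen word excludes at most a fraction $e^{-|\mathcal I|/8}$ of all words.

\step{Step 1: The terminal values.}
There are three \emph{guide} types $\ell=1,2,3$, each of probability $1/4$. There are also $K$ \emph{writer} types $\sigma\in\mathcal C$, each of probability $w=1/(4K)$.

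Cut $[T/3,2T/3]$ into $n$ equal blocks. Each block begins with four \emph{moves}, which are intervals of length $T/(1200n)$. The remaining $99/100$ of block $j$ is cut into $b^q$ equal \emph{slots}, indexed by $(j,\alpha)\in\mathcal I$. Put $\beta=v\sqrt{1200/T}$, and order the entries of a matrix in any fixed way. To each type we attach a martingale $Y_0+\int_0^tZ_s\,\de B_s$, whose integrand vanishes except as follows.
\begin{itemize}
\item Guide $\ell$ starts at $2\ell e_1$. It has $Z=\beta e_1e_1^\top$ during the $\ell$-th move of each block.
\item If $q\geq1$, writer $\sigma$ starts at $0$. During slot $(j,\alpha)$, the first $q$ entries of its integrand form the vector
\begin{align}\label{data}
\frac v{2b\sqrt q}\Bigl(\alpha+\frac14\sigma_{j,\alpha}e_1\Bigr)\in\R^q,
\end{align}
and the other entries vanish. This vector has length at most $v$.
\item If $q=0$, writer $\sigma$ starts at $0$. It has $Z=\sigma_j\beta e_1e_1^\top$ during the fourth move of block $j$.
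\end{itemize}
In every case $\int_0^T|Z_t|^2\de t\leq v^2$. We stop each martingale when it first reaches distance $1/2$ from its starting point, and let $\xi$ be its value at time $T$. Then $|\xi|\leq7$. Since $H=0$, these stopped martingales and their integrands are the backward components of both the particles and the limit copies. We denote by $W_t^\ell\in[-1/2,1/2]$ the displacement of guide $\ell$.

\step{Step 2: The strategy field.}
Let $\phi$ be the odd function with $\phi(u)=\min\{u,(1-u)_+\}$ for $u\geq0$, and set
\begin{align*}
P_\ell(\Psi)\coloneqq4\int_\Y\phi(x_1-2\ell)\,\Psi(\de x,\de\lambda),\qquad\ell=1,2,3.
\end{align*}
Only guide $\ell$ contributes to this integral. If $\widehat p_\ell$ is its frequency in the sample, then
\begin{align}\label{address}
P_\ell(m_t)=W_t^\ell,\qquad P_\ell(\nu_t^N)=4\widehat p_\ell W_t^\ell.
\end{align}
Let $\Gamma(z,x,\Psi)$ be the Euclidean projection onto $[-1/2,1/2]^k$ of the vector
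\begin{align*}
&(P_1(\Psi),\ldots,P_p(\Psi),z_1,\ldots,z_q,0,\ldots,0)&&\text{if }q\geq1,\\
&(P_1(\Psi),P_2(\Psi),P_3(\Psi),x_1,0,\ldots,0)&&\text{if }q=0.
\end{align*}
For a $1$-Lipschitz functional $\Phi:\cP_1(\Y)\to[0,1]$, to be chosen in Step 5, define
\begin{align}\label{field}
F(z,(x,\lambda),\Psi)\coloneqq\frac12\delta_{\Gamma(z,x,\Psi)}+\frac12\bigl(\Phi(\Psi)\delta_{e_1}+(1-\Phi(\Psi))\delta_0\bigr)-\lambda.
\end{align}
Assumptions A\ref{A3} and A\ref{A4} hold with $\delta=1$, and A\ref{A5} holds because $q\leq r$. Since $\norma{\delta_u-\delta_{u'}}_\BL\leq|u-u'|$ and $2\sqrt3+1/2\leq4$, A\ref{A2} holds with $L_F=4$. With $\overline\mu_0^i=\delta_0$, the system is elementary. Its strategies are given by
\begin{align}\label{explicit}
\mu_t=e^{-t}\delta_0+\frac12\int_0^te^{s-t}\bigl(\delta_{\Gamma(Z_s,Y_s,\Psi_s)}+\delta_0+\Phi(\Psi_s)(\delta_{e_1}-\delta_0)\bigr)\de s,
\end{align}
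where $\Psi=\nu^N$ for a particle and $\Psi=m$ for a limit copy.

\step{Step 3: A favourable event for the common noise.}
Let $\mathbf W_j\in\R^p$ collect the displacements that the first $p$ guides would have, without stopping, after the moves of block $j$. This is a random walk with independent $\mathcal N(0,v^2/n)$ coordinate steps. Call $j$ \emph{crowded} if $|\mathbf W_i-\mathbf W_j|<\zeta/b$ for some $i\neq j$. Let $g_j\sim\mathcal N(0,v^2/n)$ be $\beta$ times the increment of the first coordinate of $B$ over the fourth move of block $j$. Let $\mathcal G$ be the event on which
\begin{enumerate}
\item[(i)] no guide is stopped;
\item[(ii)] at least $K/2$ writers satisfy $\sup_t|Y_t|<1/4$;
\item[(iii)] at most $n/64$ indices are crowded;
\item[(iv)] if $q=0$, at most $n/64$ indices satisfy $|g_j|<\zeta/b$.
\end{enumerate}
By Doob's and Markov's inequalities, (i) and (ii) fail with probabilities at most $12v^2$ and $32v^2$. If $p=0$, then $n=1$ and (iii) is automatic. If $p\geq1$, we use $\P(|\mathcal N(0,1)|<u)\leq u$ and \eqref{green} to get
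\begin{align*}
\P(j\text{ is crowded})\leq\sum_{i\neq j}\Bigl(\frac{\zeta\sqrt n}{vb\sqrt{|i-j|}}\Bigr)^p\leq\frac{6\zeta}v.
\end{align*}
So (iii) fails with probability at most $384\zeta/v$. If $q=0$, then $n=b^2$, and (iv) fails with probability at most $64\zeta/v$. Altogether $\P(\mathcal G)\geq1-44v^2-448\zeta/v\geq1/2$.

\step{Step 4: Separation of the limiting strategies.}
Work on $\mathcal G$ and in the limit system. Let $\sigma\neq\sigma'$ be two writers that are never stopped, and write $\Gamma_s^\sigma=\Gamma(Z_s^\sigma,Y_s^\sigma,m_s)$. The projection in the definition of $\Gamma$ is inactive for them. By \eqref{address}, during slot $\iota=(j,\alpha)$ the point $\Gamma_s^\sigma$ has a constant value $\gamma_\iota^\sigma$. Its first $p$ coordinates are $\mathbf W_j$. They are followed by the vector \eqref{data} if $q\geq1$, and by $\sum_{i\leq j}\sigma_ig_i$ if $q=0$. Set
\begin{align*}
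f(u)\coloneqq\min\Bigl\{\frac\zeta b,\ \min_{\iota\in\mathcal I}|u-\gamma_\iota^{\sigma'}|\Bigr\},\qquad u\in U.
\end{align*}
We claim that $f(\gamma_\iota^\sigma)=\zeta/b$ for at least $|\mathcal I|/16$ slots $\iota$.

Suppose $q\geq1$. At least $(1/4-1/64)|\mathcal I|$ slots $\iota=(j,\alpha)$ have $\sigma_\iota\neq\sigma'_\iota$ with $j$ not crowded. For such a slot, the points of $\sigma'$ from other blocks are at distance at least $\zeta/b$ from $\gamma_\iota^\sigma$. By \eqref{data}, those from block $j$ are at distance at least $v/(4b\sqrt q)\geq\zeta/b$, since $q\leq d^2$.

Suppose $q=0$, and put $\Delta_j=\sum_{i\leq j}(\sigma_i-\sigma_i')g_i$, with $\Delta_0=0$. By (iv), at least $15n/64$ indices satisfy $|\Delta_j-\Delta_{j-1}|\geq2\zeta/b$. For each of them, one of $|\Delta_j|$ and $|\Delta_{j-1}|$ is at least $\zeta/b$. Hence $|\Delta_j|\geq\zeta/b$ for at least $15n/128$ indices. At least $13n/128\geq n/16$ of these are not crowded, which proves the claim.

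Now consider $f(\Gamma_s^\sigma)-f(\Gamma_s^{\sigma'})$. It vanishes before time $T/3$. It is nonnegative in every slot, and equals $\zeta/b$ in the slots of the claim. During the moves it is at least $-\zeta/b$. After time $2T/3$ it vanishes if $q\geq1$; if $q=0$ it is nonnegative, because $\Gamma^{\sigma'}$ stays at its last slot value. The term containing $\Phi$ in \eqref{explicit} is the same for both writers. Since $\norma{f}_{\rm Lip}\leq2$ and $T\leq1$, we obtain, for $t\in[2T/3,T]$,
\begin{align}\label{separation}
2\norma{\overline\mu_t^\sigma-\overline\mu_t^{\sigma'}}_\BL\geq\frac12\cdot\frac\zeta b\cdot\frac T3\Bigl(\frac{99}{1600e}-\frac1{100}\Bigr)\geq4\varrho,\qquad\varrho\coloneqq\frac{\zeta T}{2400b}.
\end{align}
At these times, the state of a writer in (ii) is at distance at least $1/4$ from the states of all guides and all stopped writers. We conclude that, on $\mathcal G$ and for $t\in[2T/3,T]$, the law $m_t$ has at least $K/2$ atoms of mass $w$, each at distance at least $2\varrho$ from all other atoms. This holds for every choice of $\Phi$.

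\step{Step 5: Transfer to the law of one agent.}
Choose $\Phi=\Phi_{\varrho,w}$. Given $B$, the measure $\overline\nu_t^N$ is an empirical law of $m_t$. Lemma \ref{lem:gap} and Step 4 give, for every $t\in[0,T]$,
\begin{align}\label{jensen}
\Phi(m_t)-\E[\Phi(\overline\nu_t^N)\mid B]\geq\frac\varrho{64}\min\{1,\sqrt{K/N}\}\,\mathbf 1_{\mathcal G}\,\mathbf 1_{\{t\geq2T/3\}}.
\end{align}
We next replace $\overline\nu^N$ by $\nu^N$. Particles and copies have the same states. By \eqref{explicit} and \eqref{address},
\begin{align*}
\norma{\mu_t^{i,N}-\overline\mu_t^i-\Upsilon_t}_\BL\leq\sum_{\ell=1}^3\Bigl|\widehat p_\ell-\frac14\Bigr|,\qquad
\Upsilon_t\coloneqq\frac{\delta_{e_1}-\delta_0}2\int_0^te^{s-t}\bigl(\Phi(\nu_s^N)-\Phi(m_s)\bigr)\de s.
\end{align*}
The vector $\Upsilon_t$ does not depend on $i$. Since $\Phi$ is translation invariant and $1$-Lipschitz,
\begin{align}\label{replace}
\E|\Phi(\nu_t^N)-\Phi(\overline\nu_t^N)|\leq\sum_{\ell=1}^3\E\Bigl|\widehat p_\ell-\frac14\Bigr|\leq\frac2{\sqrt N}.
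\end{align}
Finally, test the strategy against $\psi(u)=(u_1-1/2)_+$. This function vanishes at $0$ and on the range of $\Gamma$, while $\psi(e_1)=1/2$ and $\norma{\psi}_{\rm Lip}=3/2$. Thus \eqref{explicit} gives
\begin{align*}
\frac32\mathcal B_N\geq\E\nm{\overline\mu_T^1-\mu_T^{1,N},\psi}=\frac14\int_0^Te^{t-T}\,\E\bigl[\Phi(m_t)-\Phi(\nu_t^N)\bigr]\de t.
\end{align*}
Inserting \eqref{jensen}, \eqref{replace} and $\P(\mathcal G)\geq1/2$, we find $c_0>0$, depending only on $d$ and $T$, such that
\begin{align}\label{master}
\mathcal B_N\geq\frac{c_0}b\min\{1,\sqrt{K/N}\}-\frac1{\sqrt N}.
\end{align}

\step{Step 6: Choice of the parameters.}
Take $K=M_*-3$, and let $b$ be the least integer for which $|\mathcal I|\geq8\log K$. If $k\neq r+2$, then $b\leq C(\log M_*)^{1/\kappa}$. If $k=r+2$, then $|\mathcal I|\geq b^\kappa/(2+2\log b)$, and so $b\leq C(\log M_*\log\log M_*)^{1/\kappa}$. For large $M_*$ we have $c_0\sqrt K\geq2b$, and \eqref{master} gives $\mathcal B_N^2\geq c_0^2K/(4b^2N)$. This is the assertion.
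\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:single}]
We let the common noise select the resolution. For $l\geq1$, perform the preceding construction with $b_l=2^l$ and $K_l=\lfloor\exp(b_l^\kappa/8)\rfloor$. Denote the corresponding event and functional by $\mathcal G_l$ and $\Phi_l$. Choose $l_1<l_2<\cdots$ with $\eta_{K_{l_i}}\leq32^{-i}$. Let $(a_l)$ be the probability vector proportional to
\begin{align*}
l^{-5/4}+\sum_{i\geq1}2^{-i}\mathbf 1_{\{l=l_i\}}.
\end{align*}
Let $\Lambda$ be a measurable function of $B_{T/3}$ with $\P(\Lambda=l)=a_l$.

The first three quarters of the mark space $[0,1]$ are the guides. On $\{\Lambda=l\}$, the last quarter is cut into $K_l$ equal intervals, which are the writers, and all types use the integrands of construction $l$. These integrands vanish before time $T/3$, so they are predictable. The map $\Gamma$ does not depend on $l$. We use the field \eqref{field} with $\Phi=\sum_la_l\Phi_l$. This functional is $1$-Lipschitz, translation invariant and $[0,1]$-valued. The system is therefore elementary, and \eqref{replace} still holds.

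Given $B$, the law $m_t$ is finitely supported. By Lemma \ref{lem:gap} with $I=\emptyset$, every $\Phi_l$ contributes a nonnegative amount to the left-hand side of \eqref{jensen}. We retain only the term $a_l\Phi_l$, and only on $\{\Lambda=l\}\cap\mathcal G_l$. Since $\mathcal G_l$ depends on the increments of $B$ after time $T/3$, this event has probability at least $a_l/2$. Step 5 now yields
\begin{align*}
\mathcal B_N\geq c_0a_l^22^{-l}\min\{1,\sqrt{K_l/N}\}-N^{-1/2}\qquad\text{for all }l,N\geq1.
\end{align*}
Let $l(N)$ be the least $l$ with $K_l\geq N$. Then $2^{l(N)}\leq C(\log N)^{1/\kappa}$ and $a_{l(N)}\geq c(\log\log N)^{-5/4}$ for large $N$. The term $N^{-1/2}$ is thus negligible, and
\begin{align*}
\mathcal B_N^2\geq c\,a_{l(N)}^4(\log N)^{-2/\kappa}\qquad\text{for all large }N.
\end{align*}
This proves the first bound. For $N=K_{l_i}$ with $i$ large, we have $l(N)=l_i$ and $c\,a_{l_i}^4\geq c'16^{-i}\geq\eta_N$. This proves the second.
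\end{proof}

\begin{rem}
The nonsmooth functional is needed only to pass the error on to a single agent. If we take $\Phi=0$ in \eqref{field}, agents interact through at most three linear statistics of $\Psi$. Inequalities \eqref{jensen} and \eqref{replace} remain valid for the functional $\Phi_{\varrho,w}$. Since it is $1$-Lipschitz, the conclusion of Theorem \ref{thm:lower} still holds for $\mathcal A_N^2$.
\end{rem}

\begin{rem}
The arXiv version of \cite[Theorem 4.1]{CL} states, besides the lower bound recalled in the introduction, a uniform upper bound of order $\log\log N/\log N$ for empirical laws on $\cP(U)$ in every dimension. We do not use it. For $k\geq2$ it is incompatible with \eqref{separation}, which gives $\exp(cb^k)$ measures at mutual distance at least $c/b$ when $k\leq r$.
\end{rem}

\section{Application: scalar agents with a common initial strategy}\label{sec:application}
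In the adaptive-strategy model of \cite[Section 5]{MH}, the state is scalar, $F$ does not depend on $z$, and the terminal value is $g(\Theta^i)+\sigma B_T$. All agents thus receive the same shock. The following corollary shows that this last feature is decisive.

\begin{cor}\label{cor:scalar}
Let $d=1$. Assume A\ref{A1}--A\ref{A4} and $T\leq\Tch(L_H,L_F)$, and let all agents have the same deterministic initial strategy. For every compact $U$ and every law of the marks, $\mathcal E_N^2+\mathcal A_N^2$ is
\begin{enumerate}
\item[(i)] $O(N^{-1})$ if $\xi^i=g(\Theta^i)+\xi^0$, with $g$ bounded and $\xi^0$ a square-integrable function of $B$;
\item[(ii)] $O((\log N)^{-1})$ if $F$ does not depend on $z$;
\item[(iii)] $O((\log N)^{-2/3})$ in general.
\end{enumerate}
For $U=[-1,1]^4$, the orders in {\rm(ii)} and {\rm(iii)} are optimal in the sense of Theorems \ref{thm:lower} and \ref{thm:single}.
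\end{cor}
\begin{proof}
Parts (ii) and (iii) and their optimality are the cases $r=0$ and $r=1$ of our theorems.

For (i), note that for $\pi$-almost every $\theta$, the triple $(Y,Z,\mu)(\theta,B)$ solves the limit equations with the given process $m$ and terminal value $g(\theta)+\xi^0$. Take two such marks. Let $\Delta$ denote differences between them, let $h$ be the driver, and put
\begin{align*}
\mathsf d^2=\E\Bigl[\sup_t|\Delta Y_t|^2+\int_0^T|\Delta Z_t|^2\de t+\sup_t\norma{\Delta\mu_t}_\BL^2\Bigr].
\end{align*}
Then $\E\int_0^T|\Delta h_t|^2\de t\leq3L_H^2\mathsf d^2$. We have $\Delta Y_t=\Delta g+\E[\int_t^T\Delta h_s\,\de s\mid\F_t^B]$, so Doob's inequality gives $\E\sup_t|\Delta Y_t|^2\leq2|\Delta g|^2+24L_H^2T\mathsf d^2$. It\^o's isometry gives $\E\int_0^T|\Delta Z_t|^2\de t\leq3L_H^2T\mathsf d^2$. Gronwall's lemma gives $\E\sup_t\norma{\Delta\mu_t}_\BL^2\leq2L_F^2e^{2L_F}T\mathsf d^2$. Since $T\leq\Tch$, adding these bounds yields $\mathsf d^2\leq4|\Delta g|^2$, and hence $\E\sup_t\norma{\Delta X_t}^2\leq8|\Delta g|^2$.

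Given the marks, couple $\pi_N$ and $\pi$ optimally for the cost $|g(\theta)-g(\theta')|$. This coupling does not depend on $B$. If $|g|\leq R$, Minkowski's inequality and the formula for $\W_1$ in terms of distribution functions give
\begin{align*}
\varepsilon_N\leq8\,\E\W_1(g_\#\pi_N,g_\#\pi)^2\leq\frac{8R^2}N.
\end{align*}
We conclude by \eqref{stability}.
\end{proof}

Thus an infinite-dimensional strategy space and a common noise do not by themselves slow down convergence. The logarithmic rates arise when agents respond differently to the common noise and their strategies record these responses.

\section{Conclusion}
On the short horizon of \cite{MH}, and with finitely many initial strategies, the worst-case squared error for general marks is of order $(\log N)^{-2/(d^2+2)}$. The upper bound holds on every compact strategy space. The lower bound holds on cubes of dimension at least $d^2+3$, already for the law of one agent. In the same setting, the finite-type bound $M/N$ improves by exactly the factor $(\log M)^{-2/(d^2+2)}$ for $(\log N)^2\leq M\leq N$.

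Three cases remain open. In the critical dimension $k=r+2$ with $r\geq1$, our bounds differ by a power of $\log\log N$; the loss in the construction comes from the recurrence of the planar random walk. For $r=0$, we have not proved a lower bound on cubes of dimension $k\leq3$. Finally, we have not found the exact dependence on $M$ for $M<(\log N)^2$, where the tails of the terminal value matter.

\end{document}
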